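# The Gap between Convexity and SOS-Convexity of Separable plus Biquadratic Forms and the Grothendieck Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable plus biquadratic (SPBQ) form of size $n\times m$ is a combination of fourth powers of the variables plus a biquadratic form in $x\in\mathbb R^n$ and $y\in\mathbb R^m$. We determine how far a convex SPBQ form can be from sos-convexity, measured by the factor by which its non-even terms must be damped. For size $n\times1$ and any sparsity graph $G$, this factor is exactly the Grothendieck constant of $G$. It therefore has order $\log n$ in general, and over bipartite graphs it is Grothendieck's classical constant. Under the Unique Games Conjecture, improving on the latter factor is NP-hard, so sos-convexity is an optimal convexity test for that class. For $n,m\ge2$ the factor is infinite, contrary to a theorem stated by Naskar and Singh. If the separable part may also be enlarged by $1+\varepsilon$, the worst factor over all $n$ has order $\log(1/\varepsilon)$ for $m=1$ and $1/\varepsilon$ for each fixed $m\ge2$. In contrast, damping by $6m+3$ always makes the first sum-of-squares relaxation of a convex SPBQ program exact.

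## 1. Introduction

A real polynomial is a sum of squares (sos) if it equals $\sum_r g_r^2$ for some real polynomials $g_r$. Hilbert (1888) showed that every nonnegative form is sos only in the cases of at most two variables, degree two, and ternary quartics. Helton and Nie (2010) introduced the corresponding certificate of convexity: $f$ is *sos-convex* if $w^T\nabla^2f(z)w$ is sos in $(z,w)$. Convex and sos-convex forms coincide in exactly Hilbert's cases (Ahmadi and Parrilo, 2013; Ahmadi, Blekherman and Parrilo, 2024).

The distinction matters in computation. Deciding convexity of a quartic form is strongly NP-hard (Ahmadi, Olshevsky, Parrilo and Tsitsiklis, 2013). Sos-convexity is a semidefinite condition, and sos-convex programs are solved by their first sos relaxation (Lasserre, 2009). One therefore looks for structured classes in which little is lost by using it. Nothing is lost for separable plus quadratic polynomials (Ahmadi, Dibek and Hall, 2023). Naskar and Singh (2026) proposed the following class as the next step.

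**Definition 1.** An *SPBQ form of size $n\times m$* is a quartic form
$$f(x,y)=s(x,y)+6\,b(x,y),\qquad s(x,y)=\sum_{i=1}^n\alpha_ix_i^4+\sum_{k=1}^m\beta_ky_k^4,$$
where $b$ is a quadratic form in $x$ for fixed $y$ and a quadratic form in $y$ for fixed $x$. The factor 6 simplifies the formulas below.

Naskar and Singh give a convex form of size $3\times3$ that is not sos-convex, and they state that there is no such form of size $n\times2$. We shall see that this statement fails already in sizes $3\times1$ and $2\times2$. The question behind it remains: how much does sos-convexity lose, and can another efficient test lose less?

**Definition 2.** The *even part* $f_0$ of $f$ is its average over all sign changes of the variables. It consists of the terms $x_i^4$, $y_k^4$ and $x_i^2y_k^2$. For $0\le\theta\le1$, the *damped form* is
$$f_\theta=f_0+\theta(f-f_0).$$
For $\varepsilon>0$, let $\theta_m(\varepsilon)$ be the supremum of those $\theta\in[0,1]$ for which $f_\theta+\varepsilon s$ is sos-convex for every $n$ and every convex SPBQ form $f$ of size $n\times m$.

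Damping preserves convexity and sparsity, and it commutes with rescaling the variables. If $f$ is convex, then $f_0$ is sos-convex (Lemmas 2.2 and 2.6). So $\theta$ measures how far sos-convexity reaches along the segment from $f_0$ to $f$. The matrix cube theorem of Ben-Tal and Nemirovski (2002) measures a semidefinite condition in a similar way.

For a symmetric matrix $M$, write $M[w]=w^TMw$. A *correlation matrix* is a positive semidefinite (psd) matrix with unit diagonal. Let $G$ be a graph on $\{1,\dots,n\}$ with at least one edge. Its *Grothendieck constant* $K(G)$ is the least $K$ such that
$$\max_{C\text{ correlation}}\langle M,C\rangle\le K\max_{\sigma\in\{\pm1\}^n}M[\sigma]\tag{1}$$
for every symmetric $M$ with zero diagonal that is supported on the edges of $G$.

This constant was introduced by Alon, Makarychev, Makarychev and Naor (2006), who showed that $K(K_n)$ has order $\log n$ for the complete graph $K_n$. Wu and Yang (2026) sharpen this to $(1+o(1))\ln n$. The supremum of $K(G)$ over bipartite graphs is Grothendieck's constant $K_{\mathbb R}$, which lies between $1.67$ and $1.79$; see Khot and Naor (2012).

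Section 2 proves our main theorem: in size $n\times1$, the loss of sos-convexity on a graph $G$ is exactly $K(G)$. The results on convexity cited above decide whether there is a gap. We know of no earlier result that evaluates a nontrivial gap exactly. Section 3 treats $m\ge2$. Section 4 shows that exact relaxations need only an amount of damping independent of $n$. Section 5 proves that sos-convexity is an optimal convexity test on bipartite graphs.

## 2. How Far Is a Convex SPBQ Form from Being SOS-Convex?

A form of size $n\times1$ reads
$$f(x,y)=\sum_i\alpha_ix_i^4+\beta y^4+6y^2A[x],\qquad A=\Lambda+M,\tag{2}$$
where $\Lambda$ is diagonal and $M$ has zero diagonal. We say that $f$ is *supported on $G$* if $M$ is. The form $f_\theta$ has matrix $A_\theta=\Lambda+\theta M$.

**Theorem 2.1.** *Let $0\le\theta\le1$. The form $f_\theta$ is sos-convex for every convex SPBQ form $f$ of size $n\times1$ supported on $G$ if and only if*
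$$\theta\le 1/K(G).$$

For example, a form (2) on a bipartite graph that is convex becomes sos-convex after adding $(K_{\mathbb R}-1)f_0$. No smaller multiple works in all dimensions. For a triangle the threshold is $\theta=2/3$, since $K(K_3)=3/2$ (Laurent and Varvitsiotis, 2011).

The proof expresses convexity as an inequality for two vectors whose coordinates can change sign independently. The same inequality for two psd matrices implies sos-convexity.

### 2.1. The Hessian form

We begin in size $n\times m$. There are unique symmetric $n\times n$ matrices $B_{kl}=B_{lk}$ with $b(x,y)=\sum_{k,l}y_ky_lB_{kl}[x]$. They form an $nm\times nm$ matrix $B$ with $b=B[x\otimes y]$. Let $\Lambda=\operatorname{diag}(\lambda_{ik})$ be the diagonal part of $B$, so that $f_0=s+6\Lambda[x\otimes y]$.

For $z=(x,y)$ and $w=(u,v)$, put $h_f(z;w)=\frac1{12}w^T\nabla^2f(z)w$ and $W_\pm=x\otimes v\pm u\otimes y$. Expanding $f(z+tw)$ gives
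$$\begin{aligned}h_f&=\sum_i\alpha_ix_i^2u_i^2+\sum_k\beta_ky_k^2v_k^2+b(x,v)+b(u,y)+4\sum_{k,l}y_kv_l\,x^TB_{kl}u\\&=\sum_i\alpha_ix_i^2u_i^2+\sum_k\beta_ky_k^2v_k^2+\tfrac32B[W_+]-\tfrac12B[W_-].\end{aligned}\tag{3}$$
In particular,
$$h_f\big((x,y);(x,-y)\big)=s-2b.\tag{4}$$
Convexity forces $\alpha_i,\beta_k\ge0$, which we assume from now on.

Call a diagonal matrix $D=\operatorname{diag}(d_{ik})$ *admissible* for $s$ if the quadratic form
$$Q_D(\xi,\eta)=\sum_i\alpha_i\xi_i^2+\sum_k\beta_k\eta_k^2+2\sum_{i,k}d_{ik}\xi_i\eta_k$$
is psd. Below, $x\circ u$ denotes the coordinatewise product, $p^2=p\circ p$, and $|\cdot|$ is the Euclidean norm.

**Lemma 2.2.**

(a) *If $B\preceq D\preceq3B$ for an admissible $D$, then $f$ is sos-convex.*

(b) *If $f$ is sos-convex, then some admissible $D$ satisfies $b(x,y)\le D[x\otimes y]$ for all $x,y$.*

*Proof.* Part (a) follows from the identity
$$h_f=Q_D(x\circ u,\,y\circ v)+\tfrac12(D-B)[W_-]+\tfrac12(3B-D)[W_+].$$

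For (b), write $h_f=\sum_rg_r^2$ with each $g_r$ bilinear in $(z,w)$. The monomials $x_i^2u_j^2$ with $i\ne j$ and $y_k^2v_l^2$ with $k\ne l$ do not occur in (3). Hence $g_r=g_r'+g_r''$, where $g_r'$ is a combination of the $x_iu_i$ and $y_kv_k$, and $g_r''$ is a combination of the $x_iv_k$ and $u_iy_k$.

Averaging over $(y,v)\mapsto\pm(y,v)$ gives $h_f=\sum_r(g_r')^2+\sum_r(g_r'')^2$. The first sum is a psd quadratic form in $(x\circ u,y\circ v)$. Setting $(y,v)=0$, and then $(x,u)=0$, shows that this form is $Q_D$ for some $D$. Now (4) gives $s-2b\ge s-2D[x\otimes y]$. ∎

For a form (2), define the seminorm $\|\xi\|_s=\big(\beta\sum_i\alpha_i\xi_i^2\big)^{1/2}$.

**Lemma 2.3.** *Let $f$ be as in (2).*

(a) *The form $f$ is convex if and only if*
$$A[p]-3A[q]\le\|p^2-q^2\|_s\qquad\text{for all }p,q\in\mathbb R^n.\tag{5}$$

(b) *Suppose that*
$$\langle A,P-3N\rangle\le\|\operatorname{diag}(P-N)\|_s\qquad\text{for all }P,N\succeq0.\tag{6}$$
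*Then $A\preceq D\preceq3A$ for an admissible $D$, so $f$ is sos-convex.*

*Proof.* (a) By continuity it suffices to test $h_f\ge0$ where $yv\ne0$. Put $p=(vx-yu)/2$, $q=(vx+yu)/2$ and $\tau=y^2v^2$. These range freely over $\mathbb R^n\times\mathbb R^n\times(0,\infty)$, and (3) becomes
$$h_f=\tau^{-1}\sum_i\alpha_i(p_i^2-q_i^2)^2+\beta\tau-2\big(A[p]-3A[q]\big).$$
The infimum of the first two terms over $\tau$ is $2\|p^2-q^2\|_s$.

(b) The matrix $D=\operatorname{diag}(d)$ is admissible exactly when $d^T\xi\le\|\xi\|_s$ for all $\xi$. So the admissible matrices form a compact convex set with support function $\|\cdot\|_s$.

Suppose that no admissible $D$ makes both $D-A$ and $3A-D$ psd. Strict separation from the cone of psd pairs gives $P,N\succeq0$ with
$$\langle D-A,P\rangle+\langle3A-D,N\rangle<0$$
for every admissible $D$. Maximizing over $D$ contradicts (6). ∎

### 2.2. A family of test forms

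Call a symmetric matrix $M$ with zero diagonal *normalized* if $\max_{i,j}|M_{ij}|=1/n$. Its operator norm is then at most 1. Put
$$\mu=\frac1n\max_{\sigma\in\{\pm1\}^n}M[\sigma],\qquad\mu^*=\frac1n\max_{C\text{ correlation}}\langle M,C\rangle.$$
We have
$$2/n^2\le\mu\le1.\tag{7}$$
For the lower bound, take an entry $M_{ij}$ of largest modulus and average $M[\sigma]$ over all $\sigma$ with $\sigma_i\sigma_jM_{ij}>0$.

For $t\ge0$ and $c>0$, define
$$F_{t,c}=c\Big(\sum_ix_i^4+ny^4\Big)+6y^2(I+tM)[x].$$
Here $\|\xi\|_s=c\sqrt n\,|\xi|$, and $(F_{t,c})_\theta=F_{\theta t,c}$.

**Lemma 2.4.** *Let $M$ be normalized.*

(a) *If $t\le1/6$ and $c\ge1+t\mu+6t^2$, then $F_{t,c}$ is convex.*

(b) *If $F_{t,c}$ is convex, then $c\ge1+t\mu$.*

(c) *If $F_{t,c}$ is sos-convex, then $c\ge1+t\mu^*$.*

*Proof.* Let $A=I+tM$.

(a) We verify (5). By homogeneity and continuity we may assume that $\xi=p^2-q^2$ has $|\xi|^2=n$. Then $\|\xi\|_s=cn$ and $\sum_i\xi_i=n-\frac12|\xi-\mathbf1|^2$. Therefore
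$$\begin{aligned}A[p]-3A[q]&=\sum_i\xi_i-2|q|^2-3tM[q]+tM[p]\\&\le n-\tfrac12|\xi-\mathbf1|^2-|q|^2+tM[p].\end{aligned}$$

Let $\sigma$ be a sign vector nearest to $p$, and put $e=p-\sigma$. If $|p_i|\le1$, then $|e_i|\le1-p_i^2\le|\xi_i-1|$. If $|p_i|>1$, we use $p_i^2=\xi_i+q_i^2\le(1+|\xi_i-1|+|q_i|)^2$. In both cases $|e_i|\le|\xi_i-1|+|q_i|$. By Cauchy–Schwarz,
$$|e|^2\le3\big(\tfrac12|\xi-\mathbf1|^2+|q|^2\big).$$
Also $M[p]\le n\mu+2\sqrt n\,|e|+|e|^2$. Since $t\le1/6$, we obtain
$$A[p]-3A[q]\le n+tn\mu+2t\sqrt n\,|e|-\tfrac16|e|^2\le n(1+t\mu+6t^2)\le cn.$$

(b) In (5), take $q=0$ and let $p$ be an optimal sign vector.

(c) Lemma 2.2(b) gives an admissible $D\succeq A$. For every correlation matrix $C$,
$$n+t\langle M,C\rangle=\langle A,C\rangle\le\operatorname{tr}D\le\|\mathbf1\|_s=cn.\qquad∎$$

### 2.3. Proof of Theorem 2.1

Suppose that $\theta\le1/K(G)$, and let $f$ be convex and supported on $G$. Let $P,N\succeq0$. Write $P=RCR$, where $R=\operatorname{diag}(\sqrt{P_{ii}})$ and $C$ is a correlation matrix.

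Apply (1) to $RMR$, noting that both sides of (1) are nonnegative. This gives a vector $p=R\sigma$ with
$$p^2=\operatorname{diag}P,\qquad M[p]\ge\theta\langle M,P\rangle.$$
The same argument for $-M$ and $N$ gives a vector $q$ with
$$q^2=\operatorname{diag}N,\qquad M[q]\le\theta\langle M,N\rangle.$$
Since $\Lambda[p]=\langle\Lambda,P\rangle$ and $\Lambda[q]=\langle\Lambda,N\rangle$, inequality (5) yields
$$\langle A_\theta,P-3N\rangle\le A[p]-3A[q]\le\|p^2-q^2\|_s=\|\operatorname{diag}(P-N)\|_s.$$
By Lemma 2.3(b), $f_\theta$ is sos-convex.

Conversely, suppose that $\theta>1/K(G)$. Then some normalized $M$ supported on $G$ has $\theta\mu^*>\mu$. Choose $0<t\le1/6$ with $6t<\theta\mu^*-\mu$, and put $c=1+t\mu+6t^2$. By Lemma 2.4, $F_{t,c}$ is convex and $F_{\theta t,c}$ is not sos-convex. ∎

The certificate produced here is small. It consists of the $n$ entries of $D$, subject to two $n\times n$ matrix inequalities and one convex quadratic constraint.

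### 2.4. A bound independent of the dimension

**Theorem 2.5.** *There is an absolute constant $C_0$ such that, for $0<\varepsilon\le1/4$,*
$$\frac1{8\ln(1/\varepsilon)}\le\theta_1(\varepsilon)\le\frac{C_0}{\ln(1/\varepsilon)}.$$

We need a comparison between $B$ and its diagonal. Its first step is the classical sign-averaging argument for unconditional bases of a Hilbert space.

**Lemma 2.6.** *If $f$ is a convex SPBQ form of size $n\times m$, then $\Lambda$ is psd and admissible, and*
$$-2m\Lambda\preceq B-\Lambda\preceq2m\Lambda.$$

*Proof.* Restricting $y$ to the $k$th axis gives a convex form (2) with $A=B_{kk}$. Taking $p=q$ in (5) shows that $A\succeq0$. For every sign vector $\sigma$, (5) also gives $A[p]\le3A[\sigma\circ p]$ and $A[\sigma\circ p]\le3A[p]$. Averaging over $\sigma$, we see that $\Delta=\bigoplus_kB_{kk}$ satisfies
$$0\preceq\tfrac13\Lambda\preceq\Delta\preceq3\Lambda.$$

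For $k\ne l$, put $y=e_k$ and $v=\pm e_l$ in (3), and scale $(x,u)$ towards zero. This gives
$$4|x^TB_{kl}u|\le B_{ll}[x]+B_{kk}[u].$$
Summing over $k\ne l$ yields $|(B-\Delta)[W]|\le\frac{m-1}2\Delta[W]$ for all $W\in\mathbb R^{nm}$. Hence
$$|(B-\Lambda)[W]|\le\Big(\tfrac{3(m-1)}2+2\Big)\Lambda[W]\le2m\,\Lambda[W].$$

Finally, $f_0$ is convex, so (4) gives $Q_\Lambda(\xi,-\eta)\ge0$ for all $\xi,\eta\ge0$. Since all $\lambda_{ik}\ge0$, other choices of signs can only increase $Q_\Lambda$. Thus $\Lambda$ is admissible. ∎

*Proof of Theorem 2.5.* For the lower bound we use truncated Gaussian rounding, as in Charikar and Wirth (2004). Let $T^2=2\ln(1/\varepsilon)$ and $\phi(g)=\max(-T,\min(g,T))$. For a standard Gaussian $g$, write
$$\phi(g)=\kappa g+r(g),\qquad\kappa=\mathbb E[g\phi(g)]=\mathbb P(|g|\le T)\ge1-\varepsilon\ge\tfrac34.$$
Then $\mathbb E[g\,r(g)]=0$ and $\mathbb E\,r(g)^2\le\mathbb E(\phi(g)-g)^2\le e^{-T^2/2}=\varepsilon$. Put $\theta=\kappa^2/T^2$.

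Let $f$ be a convex form (2), let $P,N\succeq0$, and write $P=RCR$ as before. Take a centered Gaussian vector $(g_i)$ with covariance $C$. Conditionally on it, take independent signs $\sigma_i$ with means $\phi(g_i)/T$. Since $\mathbb E[g_j\mid g_i]=C_{ij}g_i$, we have for $i\ne j$
$$\mathbb E\,\sigma_i\sigma_j=\theta C_{ij}+T^{-2}\,\mathbb E\,r(g_i)r(g_j).$$
Lemma 2.6 gives $-2\Lambda\preceq M\preceq2\Lambda$. So the random vector $p=R\sigma$ satisfies
$$p^2=\operatorname{diag}P,\qquad\big|\mathbb E\,M[p]-\theta\langle M,P\rangle\big|\le2\varepsilon\langle\Lambda,P\rangle.$$

Construct $q$ from $N$ in the same way, and put $\xi=\operatorname{diag}(P-N)$. Admissibility of $\Lambda$ gives $\langle\Lambda,P-N\rangle\le\|\xi\|_s$. Combining this with the expectation of (5), we get
$$\begin{aligned}\langle A_\theta,P-3N\rangle&\le\|\xi\|_s+2\varepsilon\langle\Lambda,P+3N\rangle\le(1+2\varepsilon)\|\xi\|_s+8\varepsilon\langle\Lambda,N\rangle,\\\langle A_0,P-3N\rangle&\le\|\xi\|_s-2\langle\Lambda,N\rangle.\end{aligned}$$
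Since $\varepsilon\le1/4$, averaging gives $\langle A_{\theta/2},P-3N\rangle\le(1+\varepsilon)\|\xi\|_s$. By Lemma 2.3(b), $f_{\theta/2}+\varepsilon s$ is sos-convex. Moreover $\theta/2\ge1/(8\ln(1/\varepsilon))$.

For the upper bound we may assume $\varepsilon\le1/16$. Let $n=\lfloor\varepsilon^{-1/4}\rfloor$. By compactness there is a normalized $M$ with $\mu^*=K(K_n)\mu$. Put $t=\mu/6$ and $c=1+2t\mu\le2$. Then $F_{t,c}$ is convex by Lemma 2.4(a).

If $F_{\theta t,(1+\varepsilon)c}$ is sos-convex, Lemma 2.4(c) gives $\theta t\mu^*\le2t\mu+2\varepsilon$. By (7), $2\varepsilon\le2/n^4\le3t\mu$. Hence $\theta\le5/K(K_n)$, and $K(K_n)$ is at least a constant multiple of $\ln n$ (Alon et al., 2006). ∎

## 3. Convex SPBQ Forms with an Unbounded Gap

A second $y$-variable changes the answer completely. For symmetric $n\times n$ matrices $A_1,A_2$ and $c>0$, consider
$$f=c\Big(2\sum_ix_i^4+n(y_1^4+y_2^4)\Big)+6\big(y_1^2A_1[x]+y_2^2A_2[x]\big).\tag{8}$$
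We use two families of such forms. Let $J$ be the all-ones matrix.

- The form $U^{(t)}$, for $0<t\le1/5$, has $n=2$, $c=\sqrt{1+t^2}$ and $A_{1,2}=I\pm t\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.
- The form $V^{(n)}$ has $c=1$, $A_1=I+\frac1{12n}J$ and $A_2=I-\frac1{4n}J$.

**Theorem 3.1.** *The forms $U^{(t)}$ and $V^{(n)}$ are convex.*

*Proof.* Put $g=x^Tu$, $\omega=|x|^2|u|^2-g^2$ and $g_k=x^TA_ku$. We first show that (8) is convex whenever $A_1,A_2\succeq\frac12I$ and
$$g_1^2+g_2^2\le2c^2g^2+\omega/12\qquad\text{for all }x,u.\tag{9}$$

Let $r_k=(A_k[x]A_k[u])^{1/2}$. Comparing the determinants of $2\times2$ Gram matrices gives $r_k^2-g_k^2\ge\omega/4$. With $\tau=|y_kv_k|$, the terms of (3) that involve $y_k$ or $v_k$ add up to at least
$$cn\tau^2-2\tau(2|g_k|-r_k)\ge-\frac{(2|g_k|-r_k)_+^2}{cn}.$$
If $r_k\le2|g_k|$, then
$$g_k^2-\tfrac13(r_k^2-g_k^2)-(2|g_k|-r_k)^2=\tfrac43(r_k-|g_k|)(2|g_k|-r_k)\ge0.$$
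So in all cases $(2|g_k|-r_k)_+^2\le(g_k^2-\omega/12)_+$. By (9) and Cauchy–Schwarz,
$$\sum_{k=1}^2(2|g_k|-r_k)_+^2\le(g_1^2+g_2^2-\omega/12)_+\le2c^2g^2\le2c^2n\,|x\circ u|^2.$$
The remaining term of (3) is $2c|x\circ u|^2$, so $h_f\ge0$.

Both families satisfy $A_k\succeq\frac12I$. For $U^{(t)}$,
$$g_1^2+g_2^2=2g^2+2t^2(x_1u_2+x_2u_1)^2\le2g^2+2t^2(g^2+\omega).$$
This gives (9), because $2t^2\le1/12$.

For $V^{(n)}$, put $\zeta=x^TJu/n$. The matrix $2J/n-I$ is orthogonal, so $(2\zeta-g)^2\le g^2+\omega$. Equivalently, $\zeta^2-g\zeta\le\omega/4$. Therefore
$$g_1^2+g_2^2=2g^2-\tfrac13g\zeta+\tfrac5{72}\zeta^2\le2g^2+\tfrac13(\zeta^2-g\zeta)\le2g^2+\omega/12.\qquad∎$$

**Theorem 3.2.** *Let $m\ge2$.*

(a) *For every $n\ge2$ and $0<\theta\le1$, there is a convex SPBQ form $f$ of size $n\times m$ such that $f_\theta$ is not sos-convex.*

(b) *For $0<\varepsilon\le1/4$,*
$$\frac\varepsilon{2m}\le\theta_m(\varepsilon)\le24\,\varepsilon.$$

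*Proof.* Adding fourth powers of new variables affects neither convexity nor sos-convexity. So counterexamples of size $2\times2$ suffice for (a), and of size $n\times2$ for (b).

Suppose that a form (8) is sos-convex, and take $D$ from Lemma 2.2(b). Then $A_k\preceq\operatorname{diag}(d_{1k},\dots,d_{nk})$, and $Q_D(\mathbf1,-\mathbf1)\ge0$ gives $\operatorname{tr}D\le2nc$. Thus
$$\langle A_1,C_1\rangle+\langle A_2,C_2\rangle\le2nc\tag{10}$$
for all correlation matrices $C_1,C_2$.

(a) Apply (10) to $U^{(t)}_\theta$ with $C_{1,2}=\left(\begin{smallmatrix}1&\pm1\\\pm1&1\end{smallmatrix}\right)$. It gives $1+\theta t\le\sqrt{1+t^2}$, which is false for $t<2\theta$.

(b) Apply (10) to $V^{(n)}_\theta+\varepsilon s$ with $C_1=J$ and $C_2=I$. It gives
$$\frac{\theta(n-1)}{12}-\frac16\le2n\varepsilon.$$
Letting $n\to\infty$ proves the upper bound.

For the lower bound, let $f$ be convex and $\theta=\varepsilon/(2m)$. By Lemma 2.6, the matrix $B_\theta=\Lambda+\theta(B-\Lambda)$ lies between $(1-\varepsilon)\Lambda$ and $(1+\varepsilon)\Lambda$. The matrix $D=(1+\varepsilon)\Lambda$ is admissible for $(1+\varepsilon)s$ and satisfies $B_\theta\preceq D\preceq3B_\theta$. Lemma 2.2(a) applies. ∎

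For an example with integer coefficients, take the matrices of $U^{(1/6)}$ with $c=9/8$ and multiply the form by 4:
$$9(x_1^4+x_2^4+y_1^4+y_2^4)+24(x_1^2+x_2^2)(y_1^2+y_2^2)+8x_1x_2(y_1^2-y_2^2).$$
These data satisfy (9) and violate (10). The form is therefore convex but not sos-convex, and it is a counterexample to Theorem 2.1 of Naskar and Singh (2026).

## 4. Convex Optimization with Damped SPBQ Forms

No amount of damping independent of $n$ guarantees sos-convexity, even for $m=1$. Exactness of a relaxation asks for less, since it needs a certificate at only one base point. Zhu and Cartis (2026) obtain exactness for quartics by adding a large Euclidean regularization term. In our setting, a fixed amount of damping is enough.

Let $\Sigma$ be the cone of sums of squares of polynomials in the span of
$$1,\quad x_i,\quad y_k,\quad x_i^2,\quad y_k^2,\quad x_iy_k.$$
Membership in $\Sigma$ is a semidefinite constraint of order $nm+2n+2m+1$.

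Let $\mathcal P$ be the convex cone of polynomials $f_\theta+q$, where $\theta=1/(6m+3)$, $f$ is a convex SPBQ form of size $n\times m$, and $q$ is convex of degree at most two. For all $n,m\ge2$, Theorem 3.2(a) shows that $\mathcal P$ contains polynomials that are not sos-convex. So the results of this section do not follow from Lasserre (2009).

### 4.1. Unconstrained Case

**Theorem 4.1.** *For every $p\in\mathcal P$ and every point $a$, the polynomial*
$$R_p(z)=p(z)-p(a)-\nabla p(a)^T(z-a)$$
*belongs to $\Sigma$. If $p$ is bounded below, then $\inf p=\max\{\gamma:p-\gamma\in\Sigma\}$.*

*Proof.* Since $R_q$ is a psd quadratic form in $z-a$, it suffices to treat $f_\theta$. Write $a=(\bar x,\bar y)$ and $w=z-a=(u,v)$, and put
$$W=\bar x\otimes v+u\otimes\bar y,\qquad Z=x\otimes y-\bar x\otimes\bar y=W+u\otimes v.$$
The form $b$ has remainder $R_b=B[Z]+2\langle\bar x\otimes\bar y,B(u\otimes v)\rangle$. The contribution of $6b$ to $h_f(a;w)$ is the same expression with $W$ in place of $Z$. The same holds with $\Lambda$ in place of $B$. Hence
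$$R_f-R_{f_0}=6h_f(a;w)-6h_{f_0}(a;w)+6(B-\Lambda)[Z]-6(B-\Lambda)[W].$$

Expanding $f_0=Q_\Lambda(z^2)+4\Lambda[x\otimes y]$ at $a$ gives
$$R_{f_0}=Q_\Lambda(z^2-a^2)+4\Lambda[Z]+2h_{f_0}(a;w),\qquad h_{f_0}(a;w)=Q_\Lambda(a\circ w)+\Lambda[W].$$
Combining these identities, we find
$$\begin{aligned}R_{f_\theta}={}&Q_\Lambda(z^2-a^2)+(2-6\theta)\,Q_\Lambda(a\circ w)+6\theta\,h_f(a;w)\\&+\big(4\Lambda+6\theta(B-\Lambda)\big)[Z]+\big((2-6\theta)\Lambda-6\theta(B-\Lambda)\big)[W].\end{aligned}$$

The point $a$ is fixed, so $h_f(a;w)$ is a psd quadratic form in $w$. By Lemma 2.6, $Q_\Lambda$ is psd. The two matrices in the second line are psd by the same lemma, because $12m\theta=2-6\theta\le4$. Thus $R_{f_\theta}\in\Sigma$.

A convex polynomial that is bounded below attains its infimum (Belousov and Klatte, 2002). Taking $a$ to be a minimizer proves the last assertion. ∎

### 4.2. Constrained Case

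**Proposition 4.2.** *Let $p_0,\dots,p_r\in\mathcal P$. Suppose that some point satisfies $p_j<0$ for all $j\ge1$, and that*
$$p^*=\inf\{p_0(z):p_j(z)\le0,\ j=1,\dots,r\}$$
*is finite. Then*
$$p^*=\max\Big\{\gamma:\ p_0+\sum_{j\ge1}\ell_jp_j-\gamma\in\Sigma,\ \ \ell\ge0\Big\}.$$

*Proof.* Every feasible $\gamma$ is a lower bound for $p^*$. By Slater's condition there is $\ell\ge0$ such that $p_0+\sum_j\ell_jp_j$ has infimum $p^*$. This polynomial lies in $\mathcal P$, so Theorem 4.1 applies. ∎

## 5. Application to Convexity Testing

For $\rho\ge1$, a *$\rho$-test* is an algorithm that takes a form (2) with rational coefficients, accepts if $f$ is convex, and rejects if $f_{1/\rho}$ is not convex. A $1$-test decides convexity.

We use the following theorem of Raghavendra and Steurer (2009). Under the Unique Games Conjecture, it is NP-hard to approximate $\max\{\sigma^TS\tau:\sigma_i,\tau_j=\pm1\}$, for a given rational matrix $S$, within any constant factor smaller than $K_{\mathbb R}$. Heilman (2026) reports that the conjecture has now been proved. We keep it as an explicit hypothesis.

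**Theorem 5.1.**

(a) *Deciding convexity of SPBQ forms of size $n\times1$ is strongly NP-hard.*

(b) *For every rational $\rho>K_{\mathbb R}$, forms on bipartite graphs have a polynomial-time $\rho$-test. Whenever it accepts, it certifies that $f_{1/\rho}$ is sos-convex.*

(c) *Assume the Unique Games Conjecture. If $1\le\rho<K_{\mathbb R}$, then forms on bipartite graphs have no polynomial-time $\rho$-test, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* (a) We reduce from unweighted Max-Cut, which also underlies the hardness of convexity over a box (Ahmadi and Hall, 2020). Let $M$ be $-1/n$ times the adjacency matrix of a graph with $e\ge1$ edges. Then $n^2\mu=4\,\mathrm{maxcut}-2e$ is an integer.

For an integer $0\le j\le n^2$, put $t=1/(12n^2)$ and $c=1+tj/n^2+6t^2$. By Lemma 2.4(a) and (b), $F_{t,c}$ is convex if and only if $n^2\mu\le j$. All numerators and denominators are polynomially bounded in $n$.

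(b) Reject if a coefficient of $s$ is negative, if $A$ is not psd, or if $\Lambda$ is not admissible. In each case $f$ is not convex. Next discard the variables with $A_{ii}=0$, which now occur only in $s$. If $M=0$, accept with the certificate $D=\Lambda$.

Otherwise $\beta$ and all remaining $\alpha_i$ are positive, and admissibility reads $\sum_id_i^2/\alpha_i\le\beta$. Let
$$\mathcal F_\theta=\{D\text{ admissible}:A_\theta\preceq D\preceq3A_\theta\}.$$

Suppose that $f$ is convex. In (5), take $q=0$ and $p_i=\pm(A_{ii}/\alpha_i)^{1/2}$, with signs chosen so that $M[p]>0$. This shows that $\sum_iA_{ii}^2/\alpha_i<\beta$. Since the data are rational, $\mathcal F_0$ contains a ball of radius $2^{-\operatorname{poly}(L)}$, where $L$ is the input length.

The proof of Theorem 2.1 shows that $\mathcal F_{1/K_{\mathbb R}}$ is nonempty. Moreover,
$$\mathcal F_{1/\rho}\supseteq\frac{K_{\mathbb R}}\rho\,\mathcal F_{1/K_{\mathbb R}}+\Big(1-\frac{K_{\mathbb R}}\rho\Big)\mathcal F_0.$$
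So $\mathcal F_{1/\rho}$ also contains a ball of radius $2^{-\operatorname{poly}(L)}$. It lies in a ball of radius $2^{\operatorname{poly}(L)}$ and has an exact polynomial-time separation oracle.

The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) therefore finds a point of $\mathcal F_{1/\rho}$ within a polynomial time bound whenever $f$ is convex. Accept exactly when it does. By Lemma 2.2(a), such a point certifies that $f_{1/\rho}$ is sos-convex.

(c) Fix a rational $0<\delta\le1$ with $\rho(1+\delta)^2<K_{\mathbb R}$. Given $S\ne0$, let $M$ be the normalized positive multiple of $\left(\begin{smallmatrix}0&S\\S^T&0\end{smallmatrix}\right)$. It suffices to approximate $\mu$.

For $0<\nu\le1$, run the test on $F_{t,c}$ with $t=\delta\nu/6$ and $c=1+(1+\delta)t\nu$. By Lemma 2.4, the test accepts if $\mu\le\nu$ and rejects if $\mu>\rho(1+\delta)\nu$.

Try $\nu=1,(1+\delta)^{-1},(1+\delta)^{-2},\dots$ until the first rejection. By (7), the first value is accepted and a rejection occurs within $O(\log n)$ steps. The last accepted value satisfies
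$$\nu/(1+\delta)<\mu\le\rho(1+\delta)\nu.$$
This approximates $\mu$ within the factor $\rho(1+\delta)^2<K_{\mathbb R}$. ∎

Part (a) also applies to the convex regression problem of Naskar and Singh (2026). An SPBQ form is determined by its values at polynomially many small integer points. The best convex SPBQ fit to those values has zero error exactly when the form is convex. Exact convex SPBQ regression is therefore NP-hard for every fixed $m\ge1$.

## 6. Conclusion

For SPBQ forms of size $n\times1$, the gap between convexity and sos-convexity equals the Grothendieck constant of the sparsity graph. On bipartite graphs, under the Unique Games Conjecture, Grothendieck's constant is also the threshold for testing convexity in polynomial time. For $n,m\ge2$ the gap is infinite. After enlarging the separable part by $1+\varepsilon$, the worst gap over all $n$ has order $\log(1/\varepsilon)$ for $m=1$ and $1/\varepsilon$ for fixed $m\ge2$.

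We leave two questions open. The first is the optimal dependence on $m$ in Theorem 3.2(b). The second is whether Theorem 4.1 holds with no damping when $m\le2$.
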